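# Optimal Schedules for Multi-Agent Combinatorial Bandits Can Be Robustly Aperiodic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker repeatedly visits at most $C$ of $m$ agents whose responses habituate with visits and recover with rest. If the objective may depend arbitrarily on the joint history, with exponentially fading memory, then the optimal schedule is known to be periodic for generic objectives and for almost every objective. We prove that this fails when the objective is a sum over agents. For every forgetting rate, there is a cohort with identical scalar linear dynamics and an open ball of Lipschitz response functions on which no periodic schedule is optimal. One aperiodic schedule has bounded regret throughout the ball. Every finite-memory policy, and every index rule with a positive gap, has linear regret there. We also show what survives. For every contracting cohort and almost every vector of additive effects, optimal visit frequencies are rational and locally constant, and bounded regret is attainable under full feedback.

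## 1. Introduction

Many service systems allocate a scarce resource to people whose response wears off with repetition and returns with rest. Adams et al. (2025) model this as a combinatorial bandit with recovery and habituation (COBRAH) and seek logarithmic regret against the optimal action sequence. Their bound is governed by a gap: the smallest margin, over the horizon, between the best subset of agents and the others.

When memory fades, a gap that stays positive forces the schedule to become periodic (see the proof of Corollary 1). Behind the regret question therefore lies a structural one: *does a typical cohort have a periodic optimal schedule?*

There is good reason to expect so. Among Lipschitz objectives on a full shift, a periodic orbit is optimal on an open dense set (Contreras 2016) and for almost every objective (Hao et al. 2026). These theorems, however, perturb the objective by arbitrary functions of the joint history. A cohort's objective is a sum of individual responses, and its agents interact only through capacity. We show that for such objectives the answer is no, in both senses of "typical."

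### 1.1. Application to Visit Planning

A community health program would like to run a repeating roster, or to rank patients by a score that separates clearly those who should be visited. An isolated counterexample says little about this hope, because response curves are never known exactly. A meaningful obstruction must persist under every small change in every patient's curve. We construct one.

### 1.2. Contributions

1. We construct an open set of additive cohorts with no periodic optimal schedule (Theorem 1). The only coupling is a cardinality constraint. This refutes the additive multi-agent analogues of the Hunt–Ott and Yuan–Hunt conjectures.
2. On this set, finite-memory policies and positive-gap index rules have linear regret (Corollary 1). A gap assumption therefore cannot be justified by genericity of the response functions.
3. Learning need not depend on periodicity. For almost every vector of additive effects, visit frequencies lock, and certainty equivalence has bounded regret against the optimal action sequence (Theorem 2).

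## 2. Literature Review

### 2.1. Bandits with habituation and recovery

COBRAH extends the model of Mintz et al. (2020) to several plays per period. When rewards depend only on the time since the last play, approximation algorithms are given by Kleinberg and Immorlica (2018), Simchi-Levi et al. (2021), and Papadigenopoulos et al. (2022). Periodic policies are a main tool in that literature. Our question concerns exact optimality, as sublinear regret requires.

### 2.2. Typical periodic optimization

Hunt and Ott (1996) and Yuan and Hunt (1999) conjectured that optimal orbits are typically periodic, in the measure-theoretic and topological senses respectively. Positive results include Contreras (2016), Huang et al. (2019), Gao et al. (2025), and Hao et al. (2026).

The closest negative results are those of Huang et al. (2026a, 2026b), who construct shift spaces without typical periodic optimization. Their spaces are not of finite type, so infinitely many hard constraints are built in. Our feasible schedules form a full shift, and the failure comes from additivity.

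### 2.3. Hierarchical constructions and mode locking

A finite rule that simulates itself at larger scales is an idea from tilings and cellular automata (Robinson 1971, Gács 2001, Durand et al. 2012). Miękisz (1997) links the stability of aperiodic ground states to bounded pattern discrepancy. Local changes that preserve all pattern counts are studied by Barbieri et al. (2021). We use all three ideas.

Locking at rational frequencies is classical for particular interactions (Bak and Bruinsma 1982, Bousch 2000). Theorem 2 needs no assumption on the shape of the Lipschitz response.

## 3. Model Description

### 3.1. Cohorts and Regret

Agent $i$ has state $x_{i,t}$ and receives action $y_{i,t}\in\{0,1\}$, where $1$ is a visit. States evolve by $x_{i,t+1}=f_i(x_{i,t},y_{i,t})$. A schedule is *feasible* if $\sum_i y_{i,t}\le C$ for all $t$. The mean reward in period $t$ is $\sum_i g_i(x_{i,t},y_{i,t})$.

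Let $V_T$ be the largest total mean reward of a feasible schedule of length $T$ from the given initial states. The dynamic regret of $y$ is
$$R_T(y)=V_T-\sum_{t=1}^T\sum_i g_i(x_{i,t},y_{i,t}).$$

### 3.2. Technical Assumptions

**Assumption 1.** State spaces are compact, and each $f_i(\cdot,y)$ is $\gamma$-Lipschitz for some $\gamma\in(0,1)$.

**Assumption 2.** Each $g_i$ is Lipschitz in the state. We write $\|g\|=\sup|g|+\max_y\operatorname{Lip}g(\cdot,y)$.

In Section 4, every agent has state space $[0,1]$ and the same dynamics:
$$x_{i,t+1}=\gamma x_{i,t}+(1-\gamma)y_{i,t}.\tag{1}$$

### 3.3. Preliminaries

Section 4 is self-contained. Section 5 uses two known results.

**Fact 1** (Bressaud and Quas 2007; see also Huang et al. 2019, Lemmas 3.3 and 3.6). For a Hölder function on a full shift over a finite alphabet, let $\beta_q$ be its largest average over orbits of period at most $q$. Then $\sup_{q'}\beta_{q'}-\beta_q=O(q^{-k})$ for every $k$.

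**Fact 2** (Alexandrov's theorem). A finite convex function on $\mathbb R^m$ has a second-order Taylor expansion at almost every point.

## 4. Robustly Aperiodic Cohorts

### 4.1. Main Result

**Theorem 1 (Robust aperiodicity).** There is an integer $C$ with the following property. For every $\gamma\in(0,1)$ and $m>C$, there are Lipschitz functions $g_i^*:[0,1]\to[1/4,3/4]$, constants $\varepsilon\in(0,1/8]$ and $\kappa>0$, and a feasible schedule $y^*$ such that the following hold under (1), for all initial states, whenever $\max_i\|g_i-g_i^*\|\le\varepsilon$:

(a) $R_T(y^*)\le\kappa$ for all $T$.

(b) Every feasible schedule $y$ that is eventually periodic with period $q$ satisfies $\liminf_T R_T(y)/T\ge\gamma^{\kappa q}$.

A *finite-memory policy* has finitely many internal states. It draws its action from a distribution determined by its state. It draws its next state from a distribution determined by its state, action, and observations.

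**Corollary 1.** For every cohort in this ball, the following have regret $\Omega(T)$:

(a) any finite-memory policy, in expectation, when rewards are conditionally independent Bernoulli variables;

(b) any rule that selects the feasible subset $S$ maximizing a continuous index $I(x_t,S)$, if the maximizer leads by at least a fixed $\delta>0$ in every period.

**Remark.** The functions $g_i^*$ reward all agents, visited or not. The theorem also holds when rewards accrue only on visits, provided they may be negative. Set $h(x)=\sum_{j\ge0}[g_i^*(\gamma^jx)-g_i^*(0)]$. Then
$$g_i^*(x)-g_i^*(0)+h(f_i(x,y))-h(x)$$
is Lipschitz and vanishes for $y=0$. Using it as the center changes all regrets by $O(1)$.

We prove Theorem 1 through three propositions. The agents jointly run an infinite hierarchy of clocks, each agent storing information only in the timing of its visits. Any deviation from which a perturbed response could profit is penalized at the same memory depth at which it becomes visible.

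### 4.2. A Self-Simulating Clock

Fix $K=10^5$, $L=10K$, and a prime $\lambda>10L$. Put $Q=\lfloor\lambda/10\rfloor$ and $W=Q!$. A *type* is a pair of integers $(\ell,G)$ with
$$WL\le\ell\le5WL,\qquad\lambda\nmid\ell,\qquad2\le G\le Q,\qquad G\mid\ell(\lambda-1).$$
Its *period* is $p=\ell(\lambda-1)/G$. This is coprime to $\lambda$ and at least $10\ell$.

*Nodes* are integers. For each node $s$ and each type, the *wire* $(s,\ell,G)$ leaves $s$ and enters $s+\ell$. A *track* consists of the wires of one type with $s$ in one residue class modulo $p$. A *configuration* assigns a bit to every wire.

Given a class $c\in\mathbb Z_\lambda$, the *phase* of a wire is the number $\varphi\in\{0,\dots,\lambda-1\}$ with $\varphi p\equiv s-c\pmod\lambda$. Since $Gp\equiv-\ell$, phase $0$ means $s\equiv c$, and phase $G$ means $s+\ell\equiv c$. The class $c$ *prescribes* bit $1$ if $0<\varphi<G$ and bit $0$ if $\varphi>G$. It prescribes nothing at phases $0$ and $G$.

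A node $s$ is *satisfied* if there is a class $c\not\equiv s$ such that:

- its incoming bits follow the prescriptions of $c$; and
- its outgoing bits follow those prescriptions, either as they stand or after all are complemented.

Whether a node is satisfied depends only on the list of bits on its wires, not on its position.

**Proposition 1 (Synchronization).** There is a constant $R$ such that, if all nodes of an interval $J$ are satisfied, then a single class $c$ is followed by all wires whose endpoints lie in $J$ at distance at least $R$ from its ends.

The idea is that the wires between two nodes almost determine the class, and a triangle argument removes the remaining ambiguity.

For each type, define the substitution
$$w(0)=1^G0^{\lambda-G},\qquad w(1)=0\,1^G0^{\lambda-G-1}.$$
To *inflate* a configuration with an integer offset $c$, replace the bit $z$ on $(\sigma,\ell,G)$ by the word $w(z)$ on the wires
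$$(c+\lambda\sigma+jp,\ell,G),\qquad0\le j<\lambda.\tag{2}$$
This assigns every wire exactly once and permutes the tracks of each type. Every node $s\not\equiv c$ becomes satisfied.

The word $w(z)$ has $1-z$ in position $0$ and $z$ in position $G$. Hence node $c+\lambda\sigma$ sees the old incoming bits of $\sigma$ and the complements of its old outgoing bits. It is therefore satisfied exactly when $\sigma$ was.

### 4.3. The Cohort

Let $C$ be the number of tracks. We use one *track agent* per track and one *clock agent*, so for now $m=C+1$. The capacity constraint then says that some agent rests in every period.

**Symbols.** Divide time into *ticks*. If wire $(s,\ell,G)$ has bit $z$, its agent shows $\mathsf S$ at tick $2s+z$, shows $\mathsf E$ at tick $2(s+\ell)+z$, and is blank at the other ticks of $[2s,2s+2p)$. The clock agent shows the tick number modulo $2N$, where $N$ is a common multiple of all periods.

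A tuple of symbols with clock entry $\tau$ is *admissible* if:

1. every agent showing $\mathsf S$ has a wire leaving node $\lfloor\tau/2\rfloor$; and
2. when $\tau=2s$, node $s$ is satisfied. Here an outgoing bit is read as $0$ exactly when its agent shows $\mathsf S$, and an incoming bit as $0$ exactly when its agent shows $\mathsf E$.

**Frames.** Choose $M$ with $\gamma^M\le(1-\gamma)^2/2$. Each tick is a *frame* of $H$ periods. Its positions $0,M,2M,\dots$ hold the following finite list of *lanes*.

- In lane $0$, exactly the agents showing $\mathsf S$ are visited.
- Each agent–symbol pair has a lane in which that agent is visited exactly when it shows that symbol, and all others rest.
- Each inadmissible tuple has a lane in which an agent is visited exactly when its symbol matches its entry in the tuple.

Let $U$ be a multiple of $M$ exceeding all lane positions. Put $e_j=3^jU$ for $1\le j\le2C$, and $H=3^{2C+1}U$. At positions $e_{2i-1}$ and $e_{2i}$, everyone except track agent $i$ is visited. At all remaining positions, everyone except the clock agent is visited. A frame thus respects capacity exactly when its tuple is admissible.

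**Blocks.** For a track agent, let $B_0(z)$ be its action word over the $2p$ ticks of a wire with bit $z$. Define $B_{n+1}(z)=B_n(w(z))$, applying $B_n$ letter by letter. These *level-$n$ blocks* have length $P_n=2pH\lambda^n$. By induction:

- $B_n(0)$ and $B_n(1)$ differ in their first action.
- The periodic sequences $B_n(0)^\infty$ and $B_n(1)^\infty$ are translates of each other.
- The length $\Lambda_n$ of their longest common suffix satisfies $P_n/2\le\Lambda_n<P_n$ and $\Lambda_{n+1}=(\lambda-G-1)P_n+\Lambda_n$.

**Rewards.** A word is *legal* for a track agent if it occurs in some $B_n(0)$. It is legal for the clock agent if it occurs in that agent's periodic action sequence. Let $\mathcal K_i\subset[0,1]$ be the compact set of states produced by infinite pasts all of whose finite subwords are legal. Set
$$g_i^*(x)=\tfrac34-\tfrac12\operatorname{dist}(x,\mathcal K_i).$$

A *level-$n$ patch* consists of a finite interval of nodes, bits on all wires with an endpoint in it, and a type-preserving bijection from tracks to track agents. All its nodes must be satisfied. If agent $i$'s track reads $u_i$, then its *word* in the patch is $B_n(u_i)$.

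**Proposition 2 (Capacity enforces the clock).** There is a constant $L_0$ with the following property. Take a stretch of a feasible schedule in which every $L_0$ consecutive actions of every agent are legal. After discarding boundedly many actions at each end, the clock agent follows its periodic sequence and the track agents' words form a level-$0$ patch.

The positions $e_j$ force all frames to align, after which the lanes enforce admissibility.

### 4.4. Stability

For a schedule of length $T$, let $D_T=\sum_{t\le T}\sum_i\operatorname{dist}(x_{i,t},\mathcal K_i)$.

**Proposition 3 (Perturbations cannot outweigh the penalty).** There is a constant $\kappa_0$ such that, whenever $\|\psi_i\|\le\varepsilon$ for all $i$, there are numbers $\mu_i$ for which every feasible schedule, of any length and from any initial states, satisfies
$$\Big|\sum_{t\le T}\sum_i\big(\psi_i(x_{i,t},y_{i,t})-\mu_i\big)\Big|\le\kappa_0\varepsilon(1+D_T).\tag{3}$$

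The proof repairs the schedule one level at a time. By Proposition 1, the only possible error at a level is a run of ones that is one letter too long or too short. Repairing it changes the perturbation by at most $O(\varepsilon)$ times the penalty it incurs. The resulting disruption of higher levels is visible only at greater memory depth, so the same penalty pays for it.

For small $\varepsilon$, inequality (3) leaves the penalty dominant, and Theorem 1 follows. Full proofs are in the Electronic Companion.

## 5. Frequency Locking and Bounded Regret

Now take any known dynamics satisfying Assumption 1, with known initial states. Agent $i$ has mean response $\theta_i+h_i(x)$, where $h_i$ is known and Lipschitz and $\theta_i$ is unknown. Responses are collected on visits, so $g_i(x,y)=y(\theta_i+h_i(x))$. Feedback is full: every response is observed in every period, with independent centered $\sigma$-sub-Gaussian noise.

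**Algorithm 1.** Act arbitrarily in period $1$. At each time $2^k\le T$, $k\ge1$:

1. Estimate $\theta_i$ by averaging past observations minus $h_i(x_{i,t})$.
2. Compute an optimal schedule through time $T$ under this estimate.
3. Follow it until the next update.

**Theorem 2.** For Lebesgue-almost every $\theta\in\mathbb R^m$:

(a) There is $\omega\in\mathbb Q^m$ such that, for all $\theta'$ near $\theta$, every optimal $T$-period schedule has visit counts $T\omega+O(1)$.

(b) Algorithm 1 satisfies $\sup_T\mathbb E[R_T]<\infty$.

Facts 1 and 2 show that the optimal frequency is approximated by rationals so well, at every scale, that it must itself be rational. Convexity then gives local constancy. We make no claim that step 2 of the algorithm is efficient.

## 6. Managerial Implications and Extensions

1. *A positive gap is a substantive assumption.* Small changes in individual response curves need not create one, whatever continuous index is used.
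2. *Visit frequencies are a more dependable planning target than rosters.* In the setting of Theorem 2, they are almost always unaffected by small estimation errors.
3. *Long rosters remain good approximations.* By Fact 1, their loss decays faster than any power of their length. Theorem 1 concerns exact optimality and asymptotic regret.

## 7. Conclusion

Typical periodic optimization fails for additive objectives under a capacity constraint, even with identical linear dynamics. The construction uses a very large $C$ and nonsmooth response functions, and it holds the dynamics fixed. We do not know whether the phenomenon occurs for $C=1$ or for smooth responses such as the logistic family.

---

# Electronic Companion: Proofs of Theoretical Results

In EC.1–EC.5, implied constants depend only on the construction, unless stated otherwise. In particular, they do not depend on the level, horizon, schedule, or perturbation.

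## EC.1. Proposition 1

For a wire $(s,\ell,G)$ and a class $c$, put $\rho=(c-s)/\ell\in\mathbb Z_\lambda$. The phase is $G\rho\bmod\lambda$. For $\rho\in\{2,\dots,\lambda-1\}$, the prescribed bit is therefore $1$ exactly when
$$I_\rho=\Big(\frac{\rho-1}{\lambda},\frac{\rho}{\lambda}\Big)$$
contains a multiple of $1/G$. The set of such $G\in\{2,\dots,Q\}$ is the *code* of $\rho$.

Call $\rho$ *regular* if $\rho\ne0,1$, the interval $I_\rho$ omits $1/2$, and it contains two distinct fractions with denominators at most $Q$. Regularity is invariant under $\rho\mapsto1-\rho$, which corresponds to exchanging the wire's endpoints.

**Lemma EC.1.** At most $K$ residues are irregular. Regular residues $\rho,\rho'$ with equal codes satisfy $\rho'\in\{\rho,1-\rho\}$.

*Proof.* Suppose $I_\rho$ contains at most one Farey fraction of order $Q$. Then it meets a Farey gap of length at least $1/(2\lambda)$. If the gap's endpoints have denominators $q\le q'$, its length is $1/(qq')$, and $q'>Q/2$. Hence $q\le44$ and the length is at most $22/\lambda$. So $I_\rho$ lies within $23/\lambda$ of one of at most $1000$ fractions. This accounts for at most $46{,}000$ residues, and only three others are irregular.

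Now let $\rho$ be regular. Since $I_\rho$ cannot contain two multiples of $1/G$ for any $G\le Q$, its code has a least element $q$ and a least element $q'$ not divisible by $q$. The corresponding fractions $a/q,a'/q'\in I_\rho$ are reduced and distinct.

No fraction with denominator at most $q'$ lies between them. Its denominator would be $q'$ or a multiple of $q$, and either case puts two multiples of one $1/G$ in $I_\rho$. Thus they are Farey neighbors, and $aq'\equiv\pm1\pmod q$. The code determines $a/q$ up to reflection about $1/2$, and hence $\rho$ up to $\rho\mapsto1-\rho$. ∎

*Proof of Proposition 1.* First suppose every node of $\mathbb Z$ is satisfied. For each $s$, choose a witnessing class $c_s$, together with whether $s$ complements its outgoing bits. Put $r_s=s-c_s\ne0$ in $\mathbb Z_\lambda$.

**Step 1: good pairs.** Fix a coset of $W\mathbb Z$. Two of its nodes are *neighbors* if their distance is in $[WL,5WL]$. Neighbors are joined by wires for every $G\in\{2,\dots,Q\}$. Call such a pair *good* if its value of $\rho$ is regular under the classes of both nodes.

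The neighbors of $s$ are distinct modulo $\lambda$. For any $c\not\equiv s$, the map $s'\mapsto(c-s)/(s'-s)$ is therefore injective on them. So each node's class makes at most $K$ of its pairs irregular.

In a good pair $s<s'$, both classes prescribe $0$ on the wire with $G=2$. The node $s'$ reads this wire uncomplemented, so $s$ does not complement either. The two codes then agree, and Lemma EC.1 gives
$$c_s=c_{s'}\quad\text{or}\quad r_s=-r_{s'}.\tag{EC.1}$$

If all pairs in a triangle are good, its nodes have the same class. Otherwise, at least two pairs have opposite values of $r$, say $r_1=-r_3=r_2$. But then $r_1\ne-r_2$, since $\lambda$ is odd, and $c_1\ne c_2$, since nodes $1$ and $2$ differ modulo $\lambda$. This contradicts (EC.1).

**Step 2: one class per coset.** Index the coset by consecutive integers, and let $A_k=\{k+1,\dots,k+L\}$. Every triple in $A_k\times A_{k+2L}\times A_{k+4L}$ is a triangle. At most $3KL$ of the relevant pairs are not good, so at most $3KL^2$ triples contain such a pair. By averaging, some pair from the last two sets forms good triangles with at least $L-3K$ nodes of $A_k$.

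Thus all but $3K$ nodes of $A_k$ share a class. Since $|A_k\cap A_{k+1}|>6K$, this class $c$ is independent of $k$.

Take any node $s\not\equiv c$, with index $k$. All $s'\in A_{k+L}$ are its neighbors. Exclude:

- at most $3K$ with $c_{s'}\ne c$;
- at most $2K$ for which $\rho$ is irregular under $c$ or $c_s$;
- at most one with $s'-c=-r_s$.

Some $s'$ remains, and it forms a good pair with $s$. By Step 1, $s$ does not complement and $c_s=c$.

**Step 3: all cosets agree.** Suppose two cosets have classes $c\ne c'$. At least $4L$ lengths $\ell\in[WL,5WL]$ lead from the first to the second, and they are distinct modulo $\lambda$. Choose one with $\ell/2\not\equiv0,\pm(c'-c)$. Then choose $s\equiv c-\ell/2$ in the first coset.

Neither $s$ nor $s+\ell$ is congruent to $c$ or $c'$. On the wire $(s,\ell,2)$, class $c$ prescribes $1$ and class $c'$ prescribes $0$. This contradicts Step 2. Hence the whole configuration follows one class.

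**Step 4: finite intervals.** As in Step 3, any two distinct classes prescribe different bits on some wire inside every interval of $R_0$ nodes, for a constant $R_0>5WL$. By compactness, there is $R$ such that the wires inside an interval of $R_0+1$ nodes follow one class whenever all nodes within distance $R$ of it are satisfied. Consecutive such intervals share $R_0$ nodes, so their classes agree. ∎

## EC.2. Proposition 2

*Proof.* Take $L_0=10NH$. Within any window of length $2H$, each agent's actions come from its own frames at some offset modulo $H$. We show that any such choices of offsets coincide.

Normalize the clock agent's offset to zero. It is visited at every $e_j$, so some track agent must rest at each of these $2C$ positions. Track agent $i$, with offset $o$, rests only at translates by $o$ of lane positions and of $e_{2i-1},e_{2i}$.

Put $e_0=0$. The differences $e_a-e_b$, for $a\ne b$ in $\{0,\dots,2C\}$, are distinct nonzero multiples of $3U$ modulo $H$. All lanes lie in $[0,U)$. It follows that two possible rest positions of agent $i$ can differ by $e_a-e_b$, with distinct $a,b\ge1$, only if they are $e_a$ and $e_b$ themselves.

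Agent $i$ therefore rests at no more than one $e_j$ if $o\ne0$, and at exactly two if $o=0$. Covering $2C$ positions with $C$ agents forces all offsets to vanish. In particular, offsets are unique, and they agree along the stretch.

The frames can now be decoded into symbols, and feasibility makes every tuple admissible. Number the ticks by the clock. By legality, a track agent's successive symbols $\mathsf S$ are $2p-1$, $2p$, or $2p+1$ ticks apart. Each is followed by $\mathsf E$ after exactly $2\ell$ ticks, and the other ticks are blank.

The first admissibility condition then places exactly one $\mathsf S$ in $\{2s,2s+1\}$ for each successive wire of the track. This defines the bits. The second condition says that the nodes are satisfied. Only boundedly many ticks at the ends are lost. ∎

## EC.3. Proposition 3

For an action word $v$ of an agent, let $d_t$ be the length of the shortest illegal subword of $v$ ending at position $t$, or $\infty$ if there is none. Define
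$$\pi(v)=\sum_t\gamma^{d_t}.$$
The first two lemmas bound the penalty from below.

**Lemma EC.2.** If $v_i$ is agent $i$'s action word over $T$ periods, then $\sum_i\pi(v_i)=O(1+D_T)$.

*Proof.* In legal words, the clock agent's visits are at least $M$ periods apart, as are a track agent's rests. By the symmetry $(x,y)\mapsto(1-x,1-y)$, it suffices to treat the first case.

Call $t$ *crowded* if the agent is visited at $t$ and in one of the preceding $M-1$ periods. Then
$$x_{t+1}\ge(1-\gamma)(1+\gamma^{M-1})>\frac{1-\gamma}{1-\gamma^M}\ge\max\mathcal K_i.$$
So there are $O(1+D_T)$ crowded times.

Suppose the last $M$ actions include at most one visit. The resulting state is at least $1-\gamma$ if the last action is $1$. It is at most $\gamma(1-\gamma)+\gamma^M$ if the last action is $0$. These bounds differ by at least $(1-\gamma)^2/2$.

Let $d_t<\infty$, and suppose $t\ge d_t+M$ with no crowded time in $(t-d_t-M,t]$. Every legal past disagrees with the actual past within the last $d_t$ actions. Applying the preceding separation at the latest disagreement gives
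$$\operatorname{dist}(x_{t+1},\mathcal K_i)\ge\gamma^{d_t}(1-\gamma)^2/2.$$
In the remaining cases, $\gamma^{d_t}\le\gamma^{t-t'-M}$ for $t'=0$ or for some crowded $t'\le t$. Summing these geometric series completes the proof. ∎

Call an interval of a sequence *$P$-periodic* if any two of its entries at distance $P$ agree.

**Lemma EC.3.** Fix a track agent and a level $n$, and write $P=P_n$, $\Lambda=\Lambda_n$. Consider $B_n(0\,1^ja)$ with $(j,a)=(G-1,0)$ or $(G,1)$. Its subword of length $jP+\Lambda+2$ ending at the first action of its last block is illegal.

*Proof.* Any legal word occurs far from the ends of some $B_k(0)$ with $k>n$. In terms of level-$n$ letters, all runs of ones there have length $G$.

An interior run of $b$ equal letters, together with the preceding $\Lambda$ actions, forms a maximal $P$-periodic interval of length $bP+\Lambda$. Maximality on the left follows from the definition of $\Lambda$. Maximality on the right holds because the two blocks start differently.

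Because $\Lambda\ge P/2$, every window of length $P+\Lambda$ overlaps some block, extended left by $\Lambda$, in at least $P$ positions. Two $P$-periodic intervals with such an overlap have a $P$-periodic union. Hence every $P$-periodic window of length at least $P+\Lambda$ lies in the interval of some run.

The word in the statement has a $P$-periodic interior of length $jP+\Lambda\ge P+\Lambda$, and its first action breaks the period. In a legal occurrence, this interior would start exactly where a run's interval starts. Its $(\Lambda+1)$st action identifies that run as a run of ones. The interval would therefore have length exactly $GP+\Lambda$.

But the word's last action breaks the period when $j=G-1$, and continues it when $j=G$. Both cases are impossible. ∎

We next bound the perturbation. Fix a track agent and $\psi$ with $\|\psi\|\le\varepsilon$. Since $B_n(0)$ is a suffix of $B_{n+1}(0)$, one infinite past ends in every $B_n(0)$. Let $x^\circ$ be its state. For a word $v$, define
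$$E(v)=\sum_{t=1}^{|v|}\big(\psi(x_t,v_t)-\mu\big),\qquad x_1=x^\circ.$$

**Lemma EC.4.** The number $\mu$ can be chosen so that, at every level $n$:

(a) $|E(B_n(z))|=O(\varepsilon\gamma^{\Lambda_n})$.

(b) If $v,v'$ are concatenations of level-$n$ blocks, then $|E(vv')-E(v)-E(v')|=O(\varepsilon\gamma^{\Lambda_n})$.

(c) Flipping a letter of $u$ that is preceded by $1^j$ and followed by $0^j$ changes $E(B_n(u))$ by $O(\varepsilon\gamma^{jP_n+\Lambda_n})$.

*Proof.* States reached after the same last $k$ actions differ by at most $\gamma^k$. Under any common continuation, their $\psi$-sums differ by at most $\varepsilon\gamma^k/(1-\gamma)$. This gives (b).

Let $s_n$ be the $\psi$-sum over one period of the periodic trajectory with actions $B_n(z)^\infty$. It does not depend on $z$, because the two sequences are translates. The sum over a level-$n$ block, started from $x^\circ$ or after another such block, is $s_n+O(\varepsilon\gamma^{\Lambda_n})$. Thus $s_{n+1}=\lambda s_n+O(\varepsilon\gamma^{\Lambda_n})$. The limit $\mu=\lim s_n/P_n$ exists, and $s_n-\mu P_n=O(\varepsilon\gamma^{\Lambda_n})$. This gives (a).

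For (c), first surround the letter by infinitely many ones on the left and zeros on the right. The two resulting trajectories are translates by $P_n$. The difference of their $\psi$-sums, taken over whole blocks, telescopes to $s_n-s_n=0$.

Now compare with the actual surroundings. At the start of the flipped block, the actual and idealized states differ by at most $\gamma^{jP_n+\Lambda_n}$. They receive the same actions for $j+1$ blocks. After those blocks, the flipped and unflipped states are within $\gamma^{jP_n+\Lambda_n}$, in both the actual and the idealized pair. All resulting errors are $O(\varepsilon\gamma^{jP_n+\Lambda_n})$. ∎

Set $A=16(\lambda-1)WLH$. The ranges of $\ell$ and $G$ give, for every type,
$$(G+1)P_0\le15(\lambda-1)WLH<A<18(\lambda-1)WLH\le(\lambda-G-1)P_0.$$
Put $\eta_n=\gamma^{A\lambda^n}$ for $n\ge0$, and $\eta_{-1}=1$. Then, simultaneously for all track agents,
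$$\gamma^{\Lambda_n}\le\eta_{n-1},\qquad\eta_n\le\gamma^{GP_n+\Lambda_n},\qquad\eta_n\le\eta_{n-1}/2.\tag{EC.2}$$

For a patch $\Pi$ with words $v_i$, put $F(\Pi)=\sum_i|E_i(v_i)|$ and $\pi(\Pi)=\sum_i\pi(v_i)$, where $E_i$ is defined using $\psi_i$.

**Lemma EC.5.** There are constants $a,b$ such that every level-$n$ patch satisfies
$$F(\Pi)\le\varepsilon\big(a\,\pi(\Pi)+b\,\eta_{n-1}\big).$$

*Proof.* We induct on the size of the node interval $J$, for all $n$ at once.

**Grouping.** Let $c$ be an integer representative of the class from Proposition 1. Let $J'$ consist of those $\sigma$ for which $c+\lambda\sigma\in J$ is at distance at least $R+2\lambda N$ from the ends of $J$. If $J'$ is empty, the patch has $O(1)$ letters. Lemma EC.4 then gives the claim for any sufficiently large $b$. Otherwise $0<|J'|<|J|$.

Each wire $(\sigma,\ell,G)$ with an endpoint in $J'$ determines a *group* of $\lambda$ wires by (2). By Proposition 1, the group reads
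$$r\,1^{G-1}\,f\,0^{\lambda-G-1}$$
for some bits $r,f$, and the preceding letter is $0$. Apart from $O(1)$ letters at the ends, each track consists of consecutive groups. Removing the end letters changes $F$ by $O(\varepsilon\eta_{n-1})$, by Lemma EC.4(a,b).

**Repairing.** If $r\ne f$, the group is $w(f)$. Otherwise call it *faulty*. Let $k$ be the number of faulty groups, and let $\pi_0$ be the contribution to $\pi(\Pi)$ from positions inside them.

In a faulty group, set $j=G-1$ if $r=f=0$, and $j=G$ if $r=f=1$. By Lemma EC.3, the group contributes at least $\gamma^{jP_n+\Lambda_n+2}$ to $\pi_0$. Hence (EC.2) gives
$$k\eta_n\le\gamma^{-2}\pi_0.\tag{EC.3}$$
The letter $f$ is preceded by $1^j$ and followed by $0^j$. By Lemma EC.4(c), flipping it in every faulty group changes $F$ by $O(\varepsilon\pi_0)$ in total. All words are now concatenations of level-$(n+1)$ blocks.

**Passing to the next level.** By the inflation property of Section 4.2, a node of $J'$ is satisfied if none of its wires has a faulty group. For each faulty $(\sigma,\ell,G)$, delete from $J'$ all nodes within distance $5WL$ of $\sigma$.

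What remains gives at most $k+1$ level-$(n+1)$ patches $\Pi'$. They share no wire, contain no faulty group, and together contain all but $O(k)$ groups. Their words are disjoint subwords of the original words, so
$$\pi_0+\sum_{\Pi'}\pi(\Pi')\le\pi(\Pi).$$
Applying Lemma EC.4(a,b) at level $n+1$, we obtain a constant $\kappa_1$ with
$$F(\Pi)\le\kappa_1\varepsilon\big(\eta_{n-1}+\pi_0+(k+1)\eta_n\big)+\sum_{\Pi'}F(\Pi').$$
Enlarge $\kappa_1$ to cover the case of empty $J'$. The induction hypothesis, (EC.2), and (EC.3) give
$$F(\Pi)\le\varepsilon\Big[\Big(\kappa_1+\frac{\kappa_1+b}{2}\Big)\eta_{n-1}+\Big(\kappa_1+\frac{\kappa_1+b}{\gamma^2}\Big)\pi_0+a\sum_{\Pi'}\pi(\Pi')\Big].$$
Taking $b=3\kappa_1$ and $a=\kappa_1(1+4\gamma^{-2})$ closes the induction. ∎

*Proof of Proposition 3.* Cut the schedule at every time when some agent's last $L_0$ actions are illegal. By Lemma EC.2, there are $O(1+D_T)$ cuts.

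By Proposition 2, each resulting stretch is a level-$0$ patch up to $O(1)$ actions per agent. Discarding those actions and replacing each starting state by $x^\circ$ costs $O(\varepsilon)$ per stretch. The clock agent also contributes $O(\varepsilon)$ per stretch, when its $\mu_i$ is the average of $\psi_i$ over its periodic trajectory.

Summing Lemma EC.5 over the stretches and applying Lemma EC.2 again proves (3). ∎

## EC.4. Theorem 1

*Proof.* First let $m=C+1$. Write $g_i=g_i^*+\psi_i$, choose $\varepsilon=\min\{1/8,1/(4\kappa_0)\}$, and set $\beta=3m/4+\sum_i\mu_i$. By (3), the total reward $\mathcal R_T$ of every feasible schedule satisfies
$$T\beta-\tfrac34D_T-1\le\mathcal R_T\le T\beta-\tfrac14D_T+1.\tag{EC.4}$$

(a) Inflate the all-zero configuration $n$ times with offset $1$. All nodes outside the class $1+\lambda+\dots+\lambda^{n-1}$ modulo $\lambda^n$ are satisfied. The distance of this class from the origin tends to infinity. Each track agent's sequence is a translate of $B_n(0)^\infty$. Its subwords of length at most $P_n$ are legal, because $00$ occurs in $w(0)$.

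A pointwise limit along a subsequence gives a feasible schedule $y^*$ whose subwords are all legal. From any initial states, the distances to the sets $\mathcal K_i$ decay geometrically, so $D_T=O(1)$. By (EC.4), $V_T=T\beta+O(1)$ and $R_T(y^*)=O(1)$. Moreover, every feasible schedule satisfies
$$R_T(y)\ge D_T/4-O(1).\tag{EC.5}$$

(b) Fix a track agent, and let $n$ be minimal with $P_n\ge q$. Every legal word of length $3P_{n+1}$ contains two consecutive level-$(n+1)$ blocks. It therefore contains a $P_n$-periodic interval of length $GP_n+\Lambda_n\ge P_n+q$, followed by an action that breaks this period.

This cannot occur in a $q$-periodic sequence. There, $y_t=y_{t+P_n}$ for $q$ consecutive values of $t$ implies the same for all $t$. Hence every subword of length $3P_{n+1}=O(q)$ of a $q$-periodic sequence is illegal. Lemma EC.2 and (EC.5) give (b) for large enough $\kappa$.

For $m>C+1$, give each extra agent $\mathcal K_i=\{0\}$ and $\mu_i=\psi_i(0,0)$. Such an agent receives $O(1+\sum_t x_{i,t})$ visits, so (3) still holds with a larger $\kappa_0$. The schedule $y^*$ never visits it. ∎

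## EC.5. Corollary 1

*Proof.* (a) All Bernoulli means lie in $[1/8,7/8]$, so the all-zero observation has probability at least $8^{-m}$. For each internal state, fix an action and a successor state that have positive probability under that observation.

From any internal state, following these choices produces an eventually periodic action sequence. By the proof of Theorem 1(b), it contains an illegal word within $n_0$ periods, where $n_0$ depends only on the policy and the construction.

Thus every successive block of $n_0$ periods contains an illegal word with conditional probability bounded away from zero. Lemma EC.2 and (EC.5) give linear expected regret.

(b) Use the maximum norm on joint states. By uniform continuity and the gap, there is $\zeta>0$ such that any two states on the trajectory within distance $\zeta$ receive the same action. By compactness, two such states occur at distinct times.

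Contraction keeps their successors within $\zeta$, so they receive the same actions forever. The schedule is eventually periodic, and Theorem 1(b) applies. ∎

## EC.6. Theorem 2

*Proof.* Changing the initial states changes any schedule's total reward by at most a constant, independent of $\theta$ and the horizon. Optimal values are therefore additive in the horizon up to a constant. Hence $\beta(\theta)=\lim_nV_n(\theta)/n$ exists, is convex, and satisfies
$$|V_n(\theta)-n\beta(\theta)|\le\kappa_2\tag{EC.6}$$
for all $n$, $\theta$, and initial states. Repeating optimal finite schedules shows that $\beta$ is also the supremum of periodic averages.

**Rational frequencies.** By Fact 2, at almost every $\theta$ there is $\omega$ with
$$\beta(\theta+u)=\beta(\theta)+\omega\cdot u+O(|u|^2).$$
The reward is a Hölder function of the current action and the infinite past. Fact 1 supplies schedules of period at most $2^n$ with average reward $\beta(\theta)-\delta_n$, where $\delta_n=O(2^{-10n})$.

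Let $\omega_n$ be their visit frequencies. Since $\beta(\theta+u)\ge\beta(\theta)-\delta_n+\omega_n\cdot u$,
$$(\omega_n-\omega)\cdot u\le\delta_n+O(|u|^2).$$
Taking $u$ of length $2^{-5n}$ in the direction of $\omega_n-\omega$ gives $|\omega_n-\omega|=O(2^{-5n})$.

Distinct rationals with denominators at most $2^n$ and $2^{n+1}$ differ by at least $2^{-2n-1}$. So $\omega_n$ is eventually constant, and $\omega\in\mathbb Q^m$.

**Local constancy.** For each rational $\omega$, the set $\{\theta:\omega\in\partial\beta(\theta)\}$ is convex, and $\beta$ is affine on it. These countably many sets cover almost every point, and their boundaries are null. Thus, for almost every $\theta$, $\beta$ is affine with rational slope $\omega$ on a ball of some radius $2r$ about $\theta$.

Let $|\theta'-\theta|\le r$, and let $Y$ be the visit counts of an optimal $n$-period schedule for $\theta'$. Evaluating that schedule at $\theta'+u$ and using (EC.6) gives $u\cdot(Y-n\omega)\le2\kappa_2$ for all $|u|\le r$. Hence
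$$|Y-n\omega|\le2\kappa_2/r,\tag{EC.7}$$
which proves (a).

**Regret.** By (EC.7), optimal plans for $\theta'$ and $\theta$, with the same initial states and horizon, have visit counts within $4\kappa_2/r$ of each other. The plan for $\theta'$ therefore loses at most $4\kappa_2|\theta'-\theta|/r$ under $\theta$.

Regret telescopes over the epochs of Algorithm 1. Each term is the optimal remaining value at the epoch's start, minus the reward collected, minus the optimal remaining value at its end. This term is at most the loss of that epoch's complete plan. By (EC.6), the term for epoch $k$ is also always $O(2^k)$.

Sub-Gaussian concentration gives $\mathbb E|\hat\theta_k-\theta|=O(2^{-k/2})$ and $\mathbb P(|\hat\theta_k-\theta|>r)=O(e^{-\alpha2^k})$ for some $\alpha>0$. Consequently,
$$\mathbb E[R_T]\le O(1)+\sum_{k\ge1}O\big(2^{-k/2}+2^ke^{-\alpha2^k}\big)<\infty,$$
uniformly in $T$. ∎
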